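# Near-best polynomial approximation from point evaluations: a curse of dimensionality in a Banach space of cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chkifa, Cohen, Migliorati, Nobile and Tempone showed that discrete least squares gives a near-best polynomial approximation of a Hilbert space-valued function from about $m^2$ uniform random evaluations. Here $m$ is the dimension of a downward closed polynomial space in any number $d$ of variables. We ask how far the Hilbert assumption can be weakened.

We construct a separable reflexive Banach space of cotype 2 in which no method, even randomized and adaptive, achieves this with polynomially many evaluations. For every prescribed near-optimality constant there is a degree $\ell$, independent of $d$, such that competing with the polynomials of total degree $\ell$ requires more than $2^d$ evaluations, although $m\le (d+1)^\ell$. This holds for every tensorized measure without atoms. The exponential order is sharp, since $(4\ell)^d$ evaluations give a constant multiple of the best uniform error in every Banach space.

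For the uniform measure, we also construct a 2-uniformly convex space in which deterministic methods need about $\exp(d^\gamma)$ evaluations to compete with affine functions, where $\gamma>0$ depends on the prescribed constant. Polynomially many random evaluations suffice in that space, up to an exponentially small remainder.

**Keywords:** polynomial approximation, least squares, Banach space-valued functions, cotype, lower bounds.

**AMS classification:** 41A10, 41A63, 41A65, 46B07, 65D15

## 1 Introduction

The solution of a parametric PDE is a map $y\mapsto u(y)$ from a parameter domain, here $\Gamma:=[-1,1]^d$, to a real Banach space $X$. A non-intrusive method sees this map only through finitely many values $u(y^1),\dots,u(y^n)$.

Let $\rho:=\varrho^{\otimes d}$, where $\varrho$ is a probability measure on $[-1,1]$, and let $\|\cdot\|$ be the norm of $L^2(\Gamma,X,\rho)$. Given a downward closed set $\Lambda\subset\mathbb N_0^d$ of cardinality $m$, let $\mathbb P_\Lambda$ be the span of the monomials $y^\nu$, $\nu\in\Lambda$. The natural benchmarks are

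$$e_m(u):=\inf_{v\in X\otimes\mathbb P_\Lambda}\|u-v\|\ \le\ e_m(u)_\infty:=\inf_{v\in X\otimes\mathbb P_\Lambda}\ \sup_{y\in\Gamma}\|u(y)-v(y)\|_X. \tag{1}$$

Building on [2], Chkifa, Cohen, Migliorati, Nobile and Tempone [1, §4] treated the case where $X$ is a Hilbert space and the $y^i$ are independent and uniform. If $n/\ln n\ge C_r m^2$, then with probability at least $1-2n^{-r}$,

$$\tfrac12\|v\|^2\le\frac1n\sum_{i=1}^n\|v(y^i)\|_X^2\le\tfrac32\|v\|^2,\qquad v\in X\otimes\mathbb P_\Lambda. \tag{2}$$

On this event the least-squares error is at most $(1+\sqrt2)e_m(u)_\infty$, for all $u$ at once. Moreover, if $\|u(y)\|_X\le L$ on $\Gamma$, the truncated least-squares approximation $w$ satisfies

$$\mathbb E\|u-w\|^2\le C\,e_m(u)^2+8L^2n^{-r}. \tag{3}$$

Three later lines of work are relevant here.

1. For scalar and Hilbert space-valued functions, weighted sampling and subsampling reduce $n$ to the order $m\ln m$, and then $m$; see [3, 4, 5].

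2. For Banach space-valued holomorphic functions, algebraic convergence rates are obtained in [6, 7]. These rates are slower than in the Hilbert case, and they are not comparisons with (1) for a general $u$.

3. The closest result is due to Woodruff and Yasuda [8]. They consider a finite parameter set and $X=\ell^p$, $1\le p<\infty$, with the error also measured in $\ell^p$ over the parameters. Up to logarithms, $m^{\max(1,p/2)}$ random evaluations then give a near-best approximation, whatever the dimension of $X$.

The last result suggests looking for a geometric condition on $X$ that guarantees a polynomial sample size. There are two classical one-sided versions of the parallelogram law. Throughout, $\eta_1,\eta_2,\dots$ are independent uniform random signs.

**Definition 1.** *The space $X$ has cotype 2 if, for some $C$ and all finite sequences in $X$,*

$$\sum_j\|\xi_j\|_X^2\le C^2\,\mathbb E\Big\|\sum_j\eta_j\xi_j\Big\|_X^2. \tag{4}$$

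*It is 2-uniformly convex if, for some $\kappa>0$ and all $a,b\in X$,*

$$\Big\|\frac{a+b}2\Big\|_X^2+\kappa\Big\|\frac{a-b}2\Big\|_X^2\le\frac{\|a\|_X^2+\|b\|_X^2}2. \tag{5}$$

The second property implies the first. For $1<p\le2$, real and complex $L^p$ spaces satisfy (5) with $\kappa=p-1$, see [9]. The space $L^1$ has cotype 2 but is not uniformly convex. Since the exponent in [8] equals one exactly when $\ell^p$ has cotype 2, including $p=1$, one might expect (4) to be sufficient.

Our main result is that it is not. We construct one space of cotype 2 in which, for each near-optimality constant and a sufficiently large fixed degree, every method needs exponentially many evaluations in $d$. To our knowledge, no superpolynomial lower bound was known for this problem in any space of finite cotype. The space is built for the purpose, and we do not claim that the hard functions solve a classical PDE.

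The result is stated in §2, with an upper bound of the same exponential order. In §3 we prove a localization estimate for tensor powers. The space is constructed in §4, and the lower bound is proved in §5. In §6 we show that, under (5), an estimate like (3) survives while (2) can fail for every polynomial sample size.

## 2 Recovery from point evaluations in Banach spaces

A *method with $n$ evaluations* selects $y^1,\dots,y^n\in\Gamma$ successively. Each point is a measurable function of a random seed and of the values of $u$ already observed. The method returns a function $w:\Gamma\to X$ that depends measurably on the seed and the observations. We do not require $w$ to be a polynomial, and we put no limit on the computational cost. The method is *deterministic* if it uses no seed.

We consider the total degree sets

$$S_{\ell,d}:=\{\nu\in\mathbb N_0^d:\nu_1+\dots+\nu_d\le\ell\},\qquad m=\#(S_{\ell,d})\le(d+1)^\ell.$$

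**Theorem 1.** *There is a separable reflexive Banach space $X$, satisfying (4) with $C=17$, that has the following property. Let $\varrho$ have no atoms, and let $\beta>0$ and $b\ge1$. Then there is an integer $\ell=\ell(\varrho,\beta,b)$ such that, for every $d\ge1$ and every method with $n\le b^d$ evaluations, some $u\in C^\infty(\Gamma,X)$ satisfies*

$$\sup_{y\in\Gamma}\|u(y)\|_X\le4,\qquad e_m(u)_\infty\le\beta\quad\text{for }\Lambda=S_{\ell,d},$$

*and*

$$\mathbb E\int_\Gamma\|u(y)-w(y)\|_X\,d\rho(y)\ge\frac13. \tag{6}$$

In particular $\mathbb E\|u-w\|^2\ge1/9$. Taking $\beta$ small and then $d$ large shows that no method satisfies (3) in $X$ with $n$ equal to a fixed power of $m$, whatever the constant $C$.

The following standard norming-grid argument shows that the growth in $d$ cannot be faster than exponential.

**Proposition 1.** *For every Banach space $X$ and $\Lambda=S_{\ell,d}$ with $\ell\ge1$, a deterministic method with $(4\ell)^d$ evaluations achieves $\sup_y\|u(y)-w(y)\|_X\le7e_m(u)_\infty$.*

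**Proof:** For $f\in\mathbb P_\Lambda$, put $g(\theta):=f(\cos\theta_1,\dots,\cos\theta_d)$. If $\max_j|\zeta_j|\le1$, the function $t\mapsto g(\theta+t\zeta)$ has exponential type at most $\ell$. By Bernstein's inequality, its derivative is bounded by $\ell\sup_\Gamma|f|$.

Take the tensor grid of midpoints of $4\ell$ equal subintervals of $[0,\pi]$. Every $\theta\in[0,\pi]^d$ is within $\pi/(8\ell)$ of this grid in the maximum norm. Hence $\sup_\Gamma|f|$ is at most twice the maximum of $|f|$ on the corresponding grid in $\Gamma$. By duality, the same holds in $X\otimes\mathbb P_\Lambda$.

Choose $w\in X\otimes\mathbb P_\Lambda$ that minimizes the maximal error on the grid up to a factor 2. If $v\in X\otimes\mathbb P_\Lambda$ has uniform error $e$, then $w-v$ is bounded by $3e$ on the grid and by $6e$ on $\Gamma$. ∎

**Corollary 1.** *Let $X$ be the space of Theorem 1, let $\varrho$ have no atoms, and let $C\ge7$. There is an $\ell$ such that, for all $d$ and $\Lambda=S_{\ell,d}$, the least number of evaluations that guarantees $\mathbb E\|u-w\|^2\le C^2e_m(u)_\infty^2$ for all continuous $u$ lies between $2^d$ and $(4\ell)^d$.*

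**Proof:** Apply Theorem 1 with $b=2$ and $\beta=1/(4C)$, and Proposition 1. ∎

To prove Theorem 1, we hide a sign at each point of a fine net. Each sign pattern $\sigma$ gives a function $v_\sigma$ that is nearly a polynomial. The norm makes $v_\sigma(y)$ sensitive to the signs near $y$ and almost insensitive to the others. After a small perturbation of $v_\sigma$, one evaluation reveals only the signs in a set of exponentially small measure.

A supremum of local seminorms would achieve this, but gives no control on the cotype. We restore the cotype with a hierarchy of scales, in which a random sum that is large at one scale is detected either at the next scale or by a global norm.

## 3 Localization in tensor powers

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_2$, $\|\cdot\|_4$ for the Schatten norms. Map $\Gamma$ into the unit sphere of $\mathbb R^{d+1}$ by

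$$\iota(y):=\Big(\frac y{\sqrt{2d}},\ \sqrt{1-\frac{|y|^2}{2d}}\Big),\qquad \mathcal M:=\iota(\Gamma).$$

Any two points of $\mathcal M$ have a nonnegative inner product, and $|\iota(y)-\iota(y')|\ge|y-y'|/\sqrt{2d}$.

Fix an integer $k\ge1$ and let $H:=(\mathbb R^{d+1})^{\otimes k}$. For $x\in\mathcal M$ and $k^{-1/2}\le h\le\infty$, put

$$Q_x:=I-xx^T,\qquad A_{x,h}:=I-\frac{Q_x}{kh^2},\qquad B_{x,h}:=\big(A_{x,h}^{1/2}\big)^{\otimes k}.$$

The operator $B_{x,h}$ is a positive semidefinite contraction of $H$. It is the orthogonal projector onto $x^{\otimes k}$ when $h=k^{-1/2}$, and the identity when $h=\infty$.

**Lemma 1.** *For $x,x'\in\mathcal M$,*

$$|B_{x,h}\,x'^{\otimes k}|^2\le\exp\Big(-\frac{|x-x'|^2}{2h^2}\Big). \tag{7}$$

*Moreover, let $x,x_1,x_2\in\mathcal M$ and let $h_1,h_2\ge k^{-1/2}$ be finite. Suppose that $h_i\le h/2$ and $|x_i-x|\le h/2$ for $i=1,2$, where $h=\infty$ is allowed. Then*

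$$\|B_{x_1,h_1}B_{x,h}^{-2}B_{x_2,h_2}\|_{\rm op}\le\exp\Big(1-\frac{|x_1-x_2|^2}{8\max(h_1,h_2)^2}\Big). \tag{8}$$

**Proof:** The left side of (7) equals $\big(1-(1-\langle x,x'\rangle^2)/(kh^2)\big)^k$. Since $1-\langle x,x'\rangle^2\ge1-\langle x,x'\rangle=|x-x'|^2/2$, we obtain (7).

For (8), abbreviate the operators to $Q,Q_i,A,A_i$, and put

$$t:=\frac1{kh^2},\qquad \tau:=\frac1{k\max(h_1,h_2)^2},\qquad\Delta:=|x_1-x_2|.$$

Then $t\le\tau/4\le1/4$, so $I/2\le A\le I$. The largest eigenvalue of $x_1x_1^T+x_2x_2^T$ is $1+\langle x_1,x_2\rangle$, whence

$$Q_1+Q_2\ge\tfrac12\Delta^2I.$$

The identity $Qf=QQ_if+\langle f,x_i\rangle Q(x_i-x)$ gives $Q\le2Q_i+2|x_i-x|^2I$. Averaging over $i$, we find

$$tQ\le t(Q_1+Q_2)+\frac1{2k}I,$$

which also holds when $t=0$. Therefore

$$\frac{A_1+A_2}2\le I-t(Q_1+Q_2)-\frac\tau4(Q_1+Q_2)\le A+\frac1{2k}I-\frac{\tau\Delta^2}8I\le\Big(1+\frac1k-\frac{\tau\Delta^2}8\Big)A.$$

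For matrices $F_1,F_2$ and unit vectors $f_1,f_2$, one has

$$4\langle F_1f_1,F_2f_2\rangle\le|F_1f_1+F_2f_2|^2\le2\|F_1F_1^T+F_2F_2^T\|_{\rm op}.$$

With $F_i:=A^{-1/2}A_i^{1/2}$, this yields $\|A_1^{1/2}A^{-1}A_2^{1/2}\|_{\rm op}\le1+1/k-\tau\Delta^2/8$. Taking the $k$-th tensor power proves (8). ∎

## 4 A family of norms of cotype 2

We use three classical devices. Suprema of square sums over separated families appear in James's tree space [10]. The choice of a radius at which a measure at most doubles is the region-growing argument, as in [11]. The type 2 inequality for the Schatten class of order 4 is due to Tomczak-Jaegermann [12], and we include its short proof.

We also use the Khintchine–Kahane inequality with the constant of [13]: in any normed space,

$$\Big(\mathbb E\Big\|\sum_j\eta_j\xi_j\Big\|^2\Big)^{1/2}\le\sqrt2\ \mathbb E\Big\|\sum_j\eta_j\xi_j\Big\|. \tag{9}$$

### 4.1 Definition of the norms

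Fix an integer $J\ge1$, and put $\varepsilon:=2^{-J}$ and $\delta:=\varepsilon^6$. Choose $D\ge2$ such that $\exp(1-D^2/8)\le\delta$. Then choose $k$ so large that the numbers

$$R_s:=(2D)^{4Js}k^{-1/2},\quad 0\le s\le J,\qquad\text{satisfy}\qquad (D+1)R_J\le\varepsilon. \tag{10}$$

None of these parameters depends on $d$. A *scale* is a number $(2D)^lk^{-1/2}$ with $l\in\mathbb N_0$.

Let $Z\subset\mathcal M$ be a finite set such that every point of $\mathcal M$ is within $R_0/2$ of $Z$. Write

$$Z(x,h):=\{z\in Z:|z-x|\le h\},\qquad \Sigma:=\{-1,1\}^Z.$$

The vector space $X_{J,d}$ consists of all families $\xi=(\xi_\sigma)_{\sigma\in\Sigma}$ of symmetric operators on $H$. We pair two families by $\langle T,\xi\rangle:=\sum_\sigma\operatorname{tr}(T_\sigma\xi_\sigma)$.

*Local seminorms.* An *atom of type $(x,h)$* is a family $T_\sigma=B_{x,h}U_\sigma B_{x,h}$, where $U_\sigma$ is symmetric, satisfies $\|U_\sigma\|_2\le1$, and depends only on the restriction of $\sigma$ to $Z(x,h)$. Maximizing over these atoms, we define

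$$[\xi]_{x,h}:=\max_T\,\langle T,\xi\rangle=\sum_{\tau\in\{-1,1\}^{Z(x,h)}}\Big\|B_{x,h}\Big(\sum_{\sigma:\ \sigma|_{Z(x,h)}=\tau}\xi_\sigma\Big)B_{x,h}\Big\|_2.$$

This is a sum of Hilbertian seminorms. Minkowski's inequality and (9) therefore give

$$\sum_j[\xi_j]_{x,h}^2\le2\,\mathbb E[\Xi]_{x,h}^2,\qquad\Xi:=\sum_j\eta_j\xi_j. \tag{11}$$

Here and below, $\mathbb E[\Xi]^2$ means the expectation of the square.

*Seminorms of level $s$.* Consider a family of pairs $(x_i,h_i)$, where $x_i\in Z$ and $h_i$ is a scale. We call it *separated* if it has at most $\varepsilon^{-4}$ members and

$$|x_i-x_{i'}|>D\max(h_i,h_{i'}),\qquad i\ne i'.$$

It has *level $s$* if in addition all $h_i\le R_s$. Maximizing over the separated families of level $s$, we define

$$[\xi]_s:=\max\Big(\sum_i[\xi]_{x_i,h_i}^2\Big)^{1/2}.$$

*The global norm.* On symmetric operators, put

$$N(T):=\big(\|T\|_2^2+\varepsilon^{-2}\|T\|_4^2\big)^{1/2}.$$

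Let $N^*$ be the dual norm for the trace pairing, and let $[\xi]_*:=\sum_\sigma N^*(\xi_\sigma)$. Since $\|T\|_2\le N(T)\le\sqrt2\,\varepsilon^{-1}\|T\|_2$, we have

$$[\xi]_*\le\sum_\sigma\|\xi_\sigma\|_2\le\sqrt2\,\varepsilon^{-1}[\xi]_*. \tag{12}$$

The norm of $X_{J,d}$ is defined by

$$|||\xi|||^2:=[\xi]_*^2+\sum_{s=0}^J4^{-s}[\xi]_s^2. \tag{13}$$

The next lemma says that separated atoms can be merged at a larger scale.

**Lemma 2.** *Let $(x_i,h_i)$ be a separated family. Suppose that $h_i\le h/2$ and $|x_i-x|\le h/2$ for all $i$, where $x\in Z$ and $h=\infty$ is allowed. If the $T_i$ are atoms of types $(x_i,h_i)$ and $\sum_ia_i^2\le1$, then $\frac13\sum_ia_iT_i$ is an atom of type $(x,h)$. Consequently*

$$\sum_i[\xi]_{x_i,h_i}^2\le9\,[\xi]_{x,h}^2. \tag{14}$$

**Proof:** Write $T_{i,\sigma}=B_{x_i,h_i}U_{i,\sigma}B_{x_i,h_i}$ and $C_i:=B_{x,h}^{-1}B_{x_i,h_i}$. Then

$$\sum_ia_iT_{i,\sigma}=B_{x,h}U_\sigma B_{x,h},\qquad U_\sigma:=\sum_ia_iC_iU_{i,\sigma}C_i^T.$$

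Since $Z(x_i,h_i)\subset Z(x,h)$, the operator $U_\sigma$ depends only on the signs in $Z(x,h)$. By (8), the norm $\|C_i^TC_{i'}\|_{\rm op}$ is at most $e$ for $i=i'$ and at most $\delta$ otherwise. Hence

$$\|U_\sigma\|_2^2\le\sum_{i,i'}|a_ia_{i'}|\,\|C_i^TC_{i'}\|_{\rm op}^2\le e^2+\varepsilon^{-4}\delta^2\le9.$$

Maximizing $\sum_ia_i\langle T_i,\xi\rangle$ over the $a_i$ and the $T_i$ gives (14). ∎

The case $h=\infty$ shows that $[\xi]_s\le3\sum_\sigma\|\xi_\sigma\|_2$. Together with (12), this yields

$$|||\xi|||\le4\sum_\sigma\|\xi_\sigma\|_2\qquad\text{and}\qquad4^{-J}[\xi]_J^2\le18\,[\xi]_*^2. \tag{15}$$

### 4.2 The cotype inequality

Fix finitely many $\xi_j\in X_{J,d}$, and let $\Xi:=\sum_j\eta_j\xi_j$.

**Lemma 3.** *Let $T_j=(T_{j,\sigma})$ be families of symmetric operators such that, for every $\sigma$,*

$$\sum_j\|T_{j,\sigma}\|_2^2+\sqrt3\,\varepsilon^{-2}\Big\|\sum_jT_{j,\sigma}^2\Big\|_2\le M^2. \tag{16}$$

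*Then $\sum_j\langle T_j,\xi_j\rangle\le\sqrt2\,M\,\mathbb E[\Xi]_*$. In particular*

$$\sum_j[\xi_j]_*^2\le4\,\mathbb E[\Xi]_*^2. \tag{17}$$

**Proof:** Put $G_\sigma:=\sum_j\eta_jT_{j,\sigma}$. For symmetric $T,T'$, one has $\operatorname{tr}(TT'TT')\le\operatorname{tr}(T^2T'^2)$. Expanding the fourth power therefore gives

$$\mathbb E\|G_\sigma\|_4^4\le3\Big\|\sum_jT_{j,\sigma}^2\Big\|_2^2.$$

Thus $\mathbb EN(G_\sigma)^2\le M^2$. By the Cauchy–Schwarz inequality and (9),

$$\sum_j\langle T_j,\xi_j\rangle=\sum_\sigma\mathbb E\operatorname{tr}(G_\sigma\Xi_\sigma)\le M\sum_\sigma\big(\mathbb EN^*(\Xi_\sigma)^2\big)^{1/2}\le\sqrt2\,M\,\mathbb E[\Xi]_*.$$

To obtain (17), choose $T_j$ with $N(T_{j,\sigma})\le[\xi_j]_*$ for all $\sigma$ and $\langle T_j,\xi_j\rangle=[\xi_j]_*^2$. Since $\|T^2\|_2=\|T\|_4^2$, condition (16) holds with $M^2=2\sum_j[\xi_j]_*^2$. ∎

The main step is the following passage from one level to the next.

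**Lemma 4.** *For $0\le s<J$,*

$$\sum_j[\xi_j]_s^2\le72\,\mathbb E[\Xi]_{s+1}^2+128\,\mathbb E[\Xi]_*^2. \tag{18}$$

**Proof:** By homogeneity, assume that the left side equals 1. For each $j$, choose a separated family $(x_\alpha,h_\alpha)_{\alpha\in I_j}$ of level $s$ that attains $[\xi_j]_s$, with disjoint index sets $I_j$. For $\alpha\in I_j$, put $a_\alpha:=[\xi_j]_{x_\alpha,h_\alpha}$.

Placing the mass $a_\alpha^2$ at $x_\alpha$ for every $\alpha$ defines a probability measure $\mu$ on $Z$. Call $x\in Z$ *heavy* if $\mu(Z(x,DR_s))>\varepsilon^4$, and *light* otherwise.

*Case 1: the heavy points have mass at least $1/2$.* Each heavy $x$ has a scale $h(x)=(2D)^lR_s$, with $1\le l\le4J$, such that

$$\mu\big(Z(x,Dh(x))\big)\le2\,\mu\big(Z(x,h(x)/2)\big). \tag{19}$$

Otherwise the mass would start above $\varepsilon^4=2^{-4J}$ and double $4J$ times, which is impossible.

Select a heavy point $z_1$ with the largest value of $h$, discard the points of $Z(z_1,Dh(z_1))$, and repeat until no heavy point remains. The selected points satisfy

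$$|z_c-z_{c'}|>D\max(h(z_c),h(z_{c'})),\qquad c\ne c'.$$

The sets $E_c:=Z(z_c,h(z_c)/2)$ are therefore disjoint. Each has mass greater than $\varepsilon^4$, so there are at most $\varepsilon^{-4}$ of them. Hence the pairs $(z_c,h(z_c))$ form a separated family of level $s+1$.

The sets $Z(z_c,Dh(z_c))$ cover the heavy points, so (19) gives $\sum_c\mu(E_c)\ge1/4$. For each $c$ and $j$, apply (14) to the indices $\alpha\in I_j$ with $x_\alpha\in E_c$. This is allowed because $h_\alpha\le R_s\le h(z_c)/2$. Using (11) as well, we find

$$\frac14\le\sum_c\mu(E_c)\le9\sum_c\sum_j[\xi_j]_{z_c,h(z_c)}^2\le18\,\mathbb E\sum_c[\Xi]_{z_c,h(z_c)}^2\le18\,\mathbb E[\Xi]_{s+1}^2.$$

This proves (18) in the first case.

*Case 2: the light points have mass at least $1/2$.* Remove from the sets $I_j$ all indices $\alpha$ for which $x_\alpha$ is heavy. For each remaining $\alpha\in I_j$, choose an atom $V_\alpha$ of type $(x_\alpha,h_\alpha)$ with $\langle V_\alpha,\xi_j\rangle=a_\alpha$. Put

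$$T_j:=\sum_{\alpha\in I_j}a_\alpha V_\alpha,\qquad\text{so that}\qquad\sum_j\langle T_j,\xi_j\rangle\ge\frac12.$$

We verify (16) for a fixed $\sigma$, which we omit from the notation. Lemma 2 with $h=\infty$ gives $\sum_j\|T_j\|_2^2\le9$.

We always have $\|V_\alpha V_{\alpha'}\|_2\le1$. By (8) with $h=\infty$,

$$\|V_\alpha V_{\alpha'}\|_2\le\delta\qquad\text{if}\quad|x_\alpha-x_{\alpha'}|>D\max(h_\alpha,h_{\alpha'}).$$

This applies to distinct members of one set $I_j$, so

$$\Big\|\sum_jT_j^2-\sum_\alpha a_\alpha^2V_\alpha^2\Big\|_2\le\delta\sum_j\Big(\sum_{\alpha\in I_j}a_\alpha\Big)^2\le\delta\varepsilon^{-4}=\varepsilon^2.$$

It also applies whenever $|x_\alpha-x_{\alpha'}|>DR_s$. Since every remaining $x_\alpha$ is light,

$$\Big\|\sum_\alpha a_\alpha^2V_\alpha^2\Big\|_2^2=\sum_{\alpha,\alpha'}a_\alpha^2a_{\alpha'}^2\|V_\alpha V_{\alpha'}\|_2^2\le\varepsilon^4+\delta^2\le4\varepsilon^4.$$

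Thus $\|\sum_jT_j^2\|_2\le3\varepsilon^2$, and (16) holds with $M=4$. Lemma 3 gives $1/2\le4\sqrt2\,\mathbb E[\Xi]_*$, hence $1\le128\,\mathbb E[\Xi]_*^2$. ∎

**Proposition 2.** *For all $J$ and $d$, one has $\sum_j|||\xi_j|||^2\le288\,\mathbb E|||\Xi|||^2$.*

**Proof:** Multiply (18) by $4^{-s}$ and sum over $s<J$. Bound the two remaining terms of (13) by (15) and (17). This gives

$$\sum_j|||\xi_j|||^2\le288\sum_{s=1}^J4^{-s}\,\mathbb E[\Xi]_s^2+\Big(\frac43\cdot128+19\cdot4\Big)\mathbb E[\Xi]_*^2,$$

and the last coefficient is less than 288. ∎

## 5 The lower bound for total degree spaces

Let $X$ be the $\ell^2$-direct sum of the finite-dimensional spaces $X_{J,d}$, over all $J,d\ge1$. It is separable and reflexive. Summing the inequality of Proposition 2 over the components shows that it satisfies (4) with $C=17$.

Fix $J$ and $d$. For $\sigma\in\Sigma$, let $v_\sigma(y)\in X_{J,d}$ be the family whose component of index $\sigma$ is the orthogonal projector onto $\iota(y)^{\otimes k}$, and whose other components vanish. By (15), $|||v_\sigma(y)|||\le4$.

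**Lemma 5.** *The functions $v_\sigma$ have the following properties.*

*(i) There is an $\ell$, depending only on $J$, such that each $v_\sigma$ is uniformly within $4\varepsilon$ of an $X_{J,d}$-valued polynomial of total degree at most $\ell$.*

*(ii) If $\sigma$ and $\sigma'$ agree on $Z(\iota(y),\varepsilon)$, then $|||v_\sigma(y)-v_{\sigma'}(y)|||\le3\varepsilon$.*

*(iii) For each $x\in Z$ there is a functional $\varphi_x$ on $X$, of norm at most 1, such that*

$$\varphi_x(v_\sigma(y))=\sigma_x\langle x,\iota(y)\rangle^{2k}\qquad\text{for all }\sigma\text{ and }y.$$

**Proof:** (i) Take $\gamma>0$ with $(1+\gamma)^{2k}\le1+\varepsilon$. Take a nonconstant polynomial $\pi$ that is within $\gamma$ of $\sqrt{1-t/2}$ on $[0,1]$. The polynomial map

$$\tilde\iota(y):=\big(y/\sqrt{2d},\ \pi(|y|^2/d)\big)$$

is within $\gamma$ of $\iota$, so $|\tilde\iota(y)^{\otimes2k}-\iota(y)^{\otimes2k}|\le\varepsilon$. In the definition of $v_\sigma$, replace the projector by $\tilde\iota(y)^{\otimes k}(\tilde\iota(y)^{\otimes k})^T$. By (15), this proves the claim with $\ell:=4k\deg\pi$.

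(ii) Put $\xi:=v_\sigma(y)-v_{\sigma'}(y)$. Since $\|T\|_{\rm op}\le\|T\|_4\le\varepsilon N(T)$, we have $[\xi]_*\le2\varepsilon$.

Let $x\in Z$ and let $h\le R_J$ be a scale. If $\sigma$ and $\sigma'$ agree on $Z(x,h)$, then $[\xi]_{x,h}=0$. Otherwise $|x-\iota(y)|>\varepsilon-h\ge Dh$ by (10), and (7) gives $[\xi]_{x,h}\le2\delta$. Hence $[\xi]_s\le2\delta\varepsilon^{-2}=2\varepsilon^4$ for all $s$, and

$$|||\xi|||^2\le4\varepsilon^2+\tfrac{16}3\varepsilon^8\le9\varepsilon^2.$$

(iii) The operator $B_{x,R_0}$ is the projector onto $x^{\otimes k}$. Thus $T_\sigma:=\sigma_xB_{x,R_0}$ is an atom of type $(x,R_0)$, and $|\langle T,\xi\rangle|\le[\xi]_0\le|||\xi|||$. Let $\varphi_x$ be $\langle T,\cdot\rangle$, extended by zero to the other components of $X$. ∎

**Proof of Theorem 1:** We first choose $J$. If $|\iota(y)-\iota(y')|\le4\varepsilon$, then $|y-y'|^2\le32d\varepsilon^2$. By Markov's inequality, for every $y'\in\Gamma$,

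$$\rho\{y:|\iota(y)-\iota(y')|\le4\varepsilon\}\le\omega(\varepsilon)^d,\qquad\omega(\varepsilon):=e\sup_{t'}\int\exp\Big(-\frac{(t-t')^2}{32\varepsilon^2}\Big)d\varrho(t). \tag{20}$$

Since $\varrho$ has no atoms, its distribution function is uniformly continuous, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Choose $J$ such that $7\varepsilon\le\beta$ and $\omega(\varepsilon)\le1/(2b)$. Let $\ell$ be given by Lemma 5(i). Neither $J$ nor $\ell$ depends on $d$.

We next define the hard functions. Take a smooth nonnegative partition of unity $(\chi_z)_{z\in Z}$ on $\Gamma$ such that $\chi_z(y)\ne0$ implies $|\iota(y)-z|<\varepsilon$. Let $\sigma^z$ be the pattern that equals $\sigma$ on $Z(z,2\varepsilon)$ and $+1$ elsewhere. Put

$$u_\sigma(y):=\sum_{z\in Z}\chi_z(y)\,v_{\sigma^z}(y).$$

This function is smooth and bounded by 4. Whenever $\chi_z(y)\ne0$, the patterns $\sigma^z$ and $\sigma$ agree on $Z(\iota(y),\varepsilon)$. Parts (i) and (ii) of Lemma 5 therefore give

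$$e_m(u_\sigma)_\infty\le7\varepsilon\le\beta.$$

Moreover, $u_\sigma(y)$ depends only on the signs in $Z(\iota(y),3\varepsilon)$.

Now draw $\sigma$ uniformly from $\Sigma$, and run the method on $u_\sigma$ with a fixed seed. When it selects $y^i$, reveal all the signs in $Z(\iota(y^i),3\varepsilon)$. Each complete record of this process is an event of the form "$\sigma$ takes prescribed values on a prescribed subset of $Z$". Conditionally on the record, the points $y^i$ and the output $w$ are fixed, and the unrevealed signs are uniform.

By (20), the set of points $y$ with $|\iota(y)-\iota(y^i)|>4\varepsilon$ for all $i$ has measure at least

$$1-b^d(2b)^{-d}\ge\tfrac12.$$

For such a point $y$, choose $x\in Z$ with $|x-\iota(y)|\le R_0/2\le\varepsilon$. The sign $\sigma_x$ has not been revealed, and Lemma 5(iii) gives

$$\varphi_x(u_\sigma(y))=c\,\sigma_x,\qquad c:=\langle x,\iota(y)\rangle^{2k}\ge\Big(1-\frac1{8k}\Big)^{2k}\ge\frac34.$$

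The conditional expectation of $\|u_\sigma(y)-w(y)\|_X$ is thus at least

$$\tfrac12\,|c-\varphi_x(w(y))|+\tfrac12\,|c+\varphi_x(w(y))|\ge\tfrac34.$$

Integrating over $y$, the record and the seed, we find that the left side of (6), averaged over $\sigma$, is at least $3/8$. Hence (6) holds for some $u_\sigma$. ∎

**Remark 1.** *The output is tested only against functionals of norm at most one. By the Hahn–Banach theorem, the lower bound remains true if $w$ may take values in any Banach space that contains $X$ isometrically.*

## 6 The uniformly convex case

For comparison with Theorem 1, we first record that (5) is enough for an estimate like (3). The proof is the usual stability argument for penalized regression [14], applied repeatedly to the residual.

Let $K:=\sup_y\sum_j|L_j(y)|^2$, where $(L_j)$ is an orthonormal basis of $\mathbb P_\Lambda$. In this section $\rho$ is uniform, so that $K\le m^2$ by [1, Lemma 1]. The reproducing kernel formula gives $\|v(y)\|_X\le\sqrt K\|v\|$ on $X\otimes\mathbb P_\Lambda$, for any Banach space $X$.

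**Proposition 3.** *If $X$ satisfies (5), then for every integer $T\ge1$ there is a method with at most $T\lceil56K/\kappa\rceil$ independent uniform evaluations such that*

$$\mathbb E\|u-w\|^2\le5e_m(u)^2+2^{-T}\|u\|^2,\qquad u\in L^2(\Gamma,X,\rho).$$

**Proof:** Put $n:=\lceil56K/\kappa\rceil$ and, on $X\otimes\mathbb P_\Lambda$,

$$F(v):=\frac1n\sum_{i=1}^n\|u(y^i)-v(y^i)\|_X^2+\frac18\|v\|^2.$$

Let $F_i$ be $F$ without the $i$-th term of the sum. By (5), $F$ has a unique minimizer $w_0$, and $F(v)-F(w_0)\ge\frac\kappa{16}\|v-w_0\|^2$. The same holds for $F_i$ and its minimizer $w_i$.

Put $a_i:=\|u(y^i)-w_i(y^i)\|_X$ and $b_i:=\|u(y^i)-w_0(y^i)\|_X$. Adding the inequalities for $F(w_i)$ and $F_i(w_0)$ gives

$$\frac{a_i^2-b_i^2}n\ge\frac\kappa8\|w_i-w_0\|^2\ge\frac\kappa{8K}(a_i-b_i)^2.$$

Hence $a_i-b_i\le(a_i+b_i)/7$, and $a_i^2\le2b_i^2$. Since $w_i$ is independent of $y^i$, symmetry gives, for every fixed $v$,

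$$\mathbb E\|u-w_n\|^2\le2\,\mathbb EF(w_0)\le2\|u-v\|^2+\tfrac14\|v\|^2\le\tfrac52\|u-v\|^2+\tfrac12\|u\|^2.$$

Apply this step $T$ times, each time to the current residual and with new samples. All residuals have the same best approximation error $e_m(u)$, and the result follows. ∎

In contrast to the Hilbert case, this estimate cannot in general be derived from the norm equivalence (2), and randomness is essential.

**Theorem 2.** *There is a separable Banach space $Y$, satisfying (5) with $\kappa=1/2$, that has the following property. For all $d,n\ge1$ and all points $y^1,\dots,y^n\in\Gamma$, some linear map $v:\mathbb R^d\to Y$ satisfies*

$$\max_i\|v(y^i)\|_Y\le1,\qquad\|v\|\ge G(d,n):=\frac1{13}\,2^{\frac{\ln d}{2\ln(3+\ln n)}}. \tag{21}$$

*For $\Lambda=S_{1,d}$ and every deterministic method with $n$ evaluations, there is a continuous $u:\Gamma\to Y$ with $e_m(u)_\infty\le1$ and $\|u-w\|\ge G(d,n)-1$.*

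**Proof:** We use Calderón's complex interpolation method [15] with a Euclidean endpoint, as in Pisier's $\theta$-Hilbertian spaces [16]. We write out the steps that are needed.

Put $p:=3+\ln n$, $p':=p/(p-1)$ and $x_i:=y^i/\sqrt d$. On $\mathbb C^d$, define

$$|x|_0^2:=\min_{c\in\mathbb C^n}\Big\{\Big|x-\sum_ic_ix_i\Big|^2+\frac pd\|c\|_{\ell^{p'}}^2\Big\}.$$

Inequality (5) passes to $\ell^2$-sums and to quotients, so $|\cdot|_0$ satisfies it with $\kappa=1/p$. We also have $|x_i|_0\le\sqrt{p/d}$. For $\phi\in\mathbb R^d$, Hölder's inequality gives

$$|\phi\cdot x|\le M(\phi)\,|x|_0,\qquad M(\phi)^2:=|\phi|^2+\frac dp\Big(\sum_i|\phi\cdot x_i|^p\Big)^{2/p}.$$

Let $I$ be an arc of the unit circle of normalized length $\theta:=1/\log_2p$. For $x\in\mathbb R^d$, set

$$\|x\|_W^2:=\inf_F\Big(\int_I|F|_0^2+\int_{I^c}|F|^2\Big),$$

where $F$ ranges over the bounded analytic $\mathbb C^d$-valued functions on the disc with $F(0)=x$. Then $\|x\|_W\le|x|$, and the mean value property gives $|\phi\cdot x|\le M(\phi)\|x\|_W$. In particular $\|\cdot\|_W$ is a norm.

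For $\lambda>0$, let $O_\lambda$ be the outer function with modulus $\lambda^{1-\theta}$ on $I$, modulus $\lambda^{-\theta}$ on $I^c$, and $O_\lambda(0)=1$. The choice $F=O_\lambda x_i$ with $\lambda=\sqrt{d/p}$ gives

$$\|x_i\|_W\le(p/d)^{\theta/2}=\sqrt2\,d^{-\theta/2}. \tag{22}$$

Let $F_a$ and $F_b$ represent $a$ and $b$. Represent $(a+b)/2$ by $(F_a+F_b)/2$, and $(a-b)/2$ by $O_\lambda(F_a-F_b)/2$ with $\lambda=p^{-1/2}$. Then $|O_\lambda|^2/2$ equals $1/p$ on $I$ and $1$ on $I^c$. Integrating (5) for the two boundary norms shows that $W$ satisfies (5) with $\kappa=1/2$.

Now let $\phi:=y/\sqrt d$, with $y$ uniform on $\Gamma$. Khintchine's inequality, applied to the signs of the $y_j$, gives $\mathbb E|\phi\cdot x_i|^p\le(p/d)^{p/2}$. Hence $\mathbb EM(\phi)^2\le1+n^{2/p}\le9$, and

$$\frac13=\mathbb E|\phi|^2\le\mathbb E\big(M(\phi)\|\phi\|_W\big)\le3\big(\mathbb E\|\phi\|_W^2\big)^{1/2}.$$

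Together with (22), this proves (21) in $W$ for a multiple of the map $y\mapsto y$, with $9\sqrt2$ in place of 13.

Let $Y$ be the $\ell^2$-sum of the spaces $W$, over all $d$, $n$ and all rational point configurations. Since $9\sqrt2<13$ and $\|\cdot\|_W\le|\cdot|$, approximation by rational points gives (21) for every configuration.

Finally, let $y^1,\dots,y^n$ be the points that a deterministic method selects when all its observations are zero, and take $v$ as in (21). The two functions

$$u_\pm(y):=\pm\Big(v(y)-\frac{v(y)}{\max(1,\|v(y)\|_Y)}\Big)$$

vanish at these points, so they produce the same output. They satisfy $e_m(u_\pm)_\infty\le1$ and $\|u_\pm\|\ge G(d,n)-1$. One of them therefore has error at least $G(d,n)-1$. ∎

When $n$ is polynomial in $d$, the quantity $G(d,n)$ tends to infinity. Thus (2) eventually fails in $Y$ for every choice of points. A deterministic guarantee $\|u-w\|\le Ce_m(u)_\infty$ requires

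$$n\ge\exp(d^\gamma-3),\qquad\gamma:=\frac1{2\log_2(13C+13)}.$$

## 7 Conclusion

The two guarantees of [1] for vector-valued functions break down at different places. The norm equivalence (2) can fail for every polynomial sample size in a 2-uniformly convex space, although an estimate in expectation still holds there for a penalized method. Under cotype 2 alone, the estimate in expectation can fail as well, for every method. The number of evaluations then grows exponentially in $d$ at a fixed degree, and no Banach space requires faster growth for comparison with the best uniform error.

In Theorem 1 the degree $\ell$ depends on the prescribed near-optimality constant. We do not know whether a single degree can defeat all constants in a space of cotype 2.
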